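\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Without-Replacement SVRG for Least Squares:\\ A Short and Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
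\maketitle

\begin{abstract}
Shamir (2016) proved that SVRG solves regularized least squares at a linear rate from a single shuffle of the data, even when the condition number is within logarithmic factors of the data size. We give a short proof of this theorem which invokes no matrix concentration theorem, nor any other result beyond basic linear algebra and probability. The idea is to run the ordinary SVRG argument until the points already used account for a tenth of the total curvature in some direction, and to show directly that this is unlikely to happen. The resulting statement is slightly stronger than the original, as it involves neither the dimension nor an a priori bound on the iterates. We also give a short proof of the same paper's two single-pass rates for linear predictors, and remove the smoothness assumption from one of them.
\end{abstract}

\section{Introduction}

Consider minimizing an average of convex losses,
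\[
F(\bw)=\frac1m\sum_{i=1}^m f_i(\bw),
\]
by a stochastic gradient method which reads the losses in the order of a random permutation. This is convenient, since memory is accessed sequentially. However, each loss is then drawn from the part of the data not yet seen, while the current iterate is computed from the complementary part. The gradient estimates are therefore biased, and the bias is correlated with the iterate.

Shamir \cite{shamir} showed that the usual convergence rates survive in several settings. The principal result of that paper, which underlies its application to distributed optimization, is \cite[Theorem 4]{shamir}.\footnote{Statement numbers refer to the full arXiv version of \cite{shamir}.} It concerns the SVRG algorithm \cite{jz} on $\lambda$-strongly convex least squares problems. If $m$ exceeds $1/\lambda$ by logarithmic factors, then $\Ocal(\log(1/\epsilon))$ epochs of $\Ocal(1/\lambda)$ steps, all taken from one permutation, reach accuracy $\epsilon$. Our purpose is to prove this theorem more simply.

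\subsection{Which Proofs Are Available?}

To our knowledge, the only existing proof is the original one. It expresses the bias at each step as a difference between prefix and suffix averages. It controls both averages using the without-replacement matrix Bernstein inequality of Gross and Nesme \cite{gn}, a matrix variance computation and a union bound over time. It then separates the resulting random norm from the suboptimality of the iterates, with which it is correlated. This leaves an additive error in every step. The second moment of the update needs a further proposition. The inequality of \cite{gn} in turn rests on the Golden--Thompson inequality and on Hoeffding's comparison of the two sampling schemes.

Later work offers other techniques, but does not recover the theorem. Nagaraj, Jain and Netrapalli \cite{njn} use a coupling to analyze plain stochastic gradient descent (SGD) on smooth losses. Ying, Yuan and Sayed \cite{yys} and Malinovsky, Sailanbayev and Richt\'arik \cite{msr} analyze variance reduction for general smooth losses, but with epochs of length $m$, and with bounds on the number of epochs which are polynomial in the condition number.

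Two other works are closer to our argument. Sherman, Koren and Mansour \cite{skm} observe that the unseen losses remain strongly convex on average for $\Theta(\lambda m)$ steps, because the seen ones cannot have removed much curvature. Used here, that deterministic bound would need $m$ of order $1/\lambda^2$. Cen et al.\ \cite{cen} show that SVRG tolerates sampling from a subset of the data, if the subset's Hessian differs from the full one by a small fraction of $\lambda$ in norm. To cover $1/\lambda$ close to $m$, we need a comparison in relative terms.

\subsection{Our Results}

\begin{itemize}
\item We prove \cite[Theorem 4]{shamir} over its entire parameter range, under weaker hypotheses (Theorem \ref{thm:main}). All effects of sampling without replacement are captured by one monotone event: the Hessians used so far sum to at most a tenth of the sum of all Hessians. While it holds, the standard SVRG calculation applies with no additive error. Its failure probability is bounded from scratch, starting from $1-x\le e^{-x}$. The prefix--suffix decomposition, the Bernstein inequality and the results behind it, the variance computation, the union bound and the separation of correlated factors all become unnecessary.
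\item Independently of this, we derive the $1/\sqrt{T}$ and $\log(T)/\lambda T$ rates of \cite[Corollary 1 and Theorem 3]{shamir} from a single lemma (Theorem \ref{thm:linear}). The second rate turns out not to require smoothness.
\end{itemize}

Section \ref{sec:prelim} fixes notation, and Sections \ref{sec:svrg} and \ref{sec:linear} state the two theorems. Section \ref{sec:proofs} contains the proofs, with the main theorem occupying Subsections \ref{subsec:used} and \ref{subsec:main}. Section \ref{sec:summary} lists some open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm on $\reals^d$, $\preceq$ is the positive semidefinite order, and $\log$ is the natural logarithm. We write $\bw^*$ for a minimizer of $F$ on its domain, and $\sigma$ for a uniformly random permutation of $\{1,\ldots,m\}$. Any internal randomness of an algorithm is independent of $\sigma$. The symbol $\E_t$ denotes expectation given $\sigma(1),\ldots,\sigma(t-1)$ and the algorithm's random choices before step $t$. Under this conditioning, $\sigma(t)$ is uniform on the $m-t+1$ unused indices.

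For quadratic losses, $H_i$ is the Hessian of $f_i$, $H=\frac1m\sum_iH_i$, and $\norm{\bv}_H^2=\bv^\top H\bv$. In this case $\lambda$-strong convexity of $F$ means $H\succeq\lambda I$, and when the domain is $\reals^d$,
\[
F(\bw)-F(\bw^*)=\tfrac12\norm{\bw-\bw^*}_H^2 .
\]

\section{SVRG for Least Squares from a Single Shuffle}\label{sec:svrg}

We work on $\reals^d$ with the losses and normalization of \cite{shamir}:
\begin{equation}\label{eq:ls}
f_i(\bw)=\frac12\left(\inner{\bw,\bx_i}-y_i\right)^2+\frac{\hat\lambda}{2}\norm{\bw}^2,
\qquad \norm{\bx_i}\le1,\quad |y_i|\le1,\quad 0<\hat\lambda\le1 .
\end{equation}
Thus $H_i=\bx_i\bx_i^\top+\hat\lambda I$ satisfies $0\preceq H_i\preceq2I$. The method is Algorithm \ref{alg:svrg}.

\begin{algorithm}[ht]
\caption{SVRG along one permutation $\sigma$, with step size $\eta$ and epoch length $T$}\label{alg:svrg}
\begin{algorithmic}
\STATE $\tw_1:=\mathbf{0}$
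\FOR{$s=1,\ldots,S$}
\STATE $\bw_{(s-1)T+1}:=\tw_s$
\FOR{$t=(s-1)T+1,\ldots,sT$}
\STATE $\bw_{t+1}:=\bw_t-\eta\bg_t$, where $\bg_t=\nabla f_{\sigma(t)}(\bw_t)-\nabla f_{\sigma(t)}(\tw_s)+\nabla F(\tw_s)$
\ENDFOR
\STATE $\tw_{s+1}:=$ the mean, or a uniformly random one, of $\bw_{(s-1)T+1},\ldots,\bw_{sT}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the losses be as in \eqref{eq:ls}, and let $F$ be $\lambda$-strongly convex with $\lambda\in(0,1)$. Let $c\ge100$ and $\epsilon\in(0,1)$, and suppose that
\[
\eta=\frac1c,\qquad T\ge\frac{9}{\eta\lambda},\qquad m\ge c\log^2\left(\frac{64m}{\lambda\epsilon}\right)T .
\]
Then Algorithm \ref{alg:svrg} with $S=\lceil\log_4(9/\epsilon)\rceil$ epochs satisfies $\E[F(\tw_{S+1})-F(\bw^*)]\le\epsilon$.
\end{theorem}

\begin{remark}[The original statement]
In \cite[Theorem 4]{shamir}, the logarithm is $\log(64dmB^2/\lambda\epsilon)$, where $B\ge1$ is assumed to bound $\norm{\bw^*}^2$ and, almost surely, the suboptimality of every iterate. Since $dB^2\ge1$, Theorem \ref{thm:main} implies that result with $c_0=100$. Remarks 2 and 3 of \cite{shamir} raise the possibility of removing $B$ and $d$.
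\end{remark}

\begin{remark}[General quadratics]
The proof gives the explicit bound \eqref{eq:general} below for any quadratic losses with $0\preceq H_i\preceq2I$ and $H\succeq\lambda I$, whenever $\eta\le1/100$, $T\ge9/(\eta\lambda)$ and $m\ge100ST$. The ranks of the Hessians play no role.
\end{remark}

The proof rests on positivity. As the Hessians are positive semidefinite, deleting one percent of them can barely increase their average. It can substantially decrease the average only if the deleted ones carry a substantial share of the curvature in some direction. That share only grows with time, so it suffices to examine it once, at the end of the run. It is also known before each step, so we can stop the analysis when it gets too large without disturbing any conditional expectation.

The epoch calculation is that of Johnson and Zhang \cite{jz}. From \cite{shamir} we keep the normalization by $H^{-1/2}$ and the use of a crude deterministic bound on a rare event. Bounding a sum over unused indices by the full sum also appears there, in the second moment estimate.

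\subsection{Consequence for Distributed Learning}

The application in \cite{shamir}, which builds on Lee et al.\ \cite{lee}, carries over. Suppose the data are split at random among machines, and each machine cuts its randomly ordered share into batches of size $T$, giving at least $S$ batches overall. Running one epoch per batch reproduces Algorithm \ref{alg:svrg} in distribution. Under the conditions of Theorem \ref{thm:main}, accuracy $\epsilon$ therefore takes $\Ocal(\log(1/\epsilon))$ communication rounds, which serve only to share $\tw_s$ and compute $\nabla F(\tw_s)$.

\section{Single-Pass Rates for Linear Predictors}\label{sec:linear}

For the second result, let $\Wcal\subseteq\reals^d$ be closed and convex, and consider convex losses
\begin{equation}\label{eq:glm}
f_i(\bw)=\ell_i(\inner{\bw,\bx_i})+r(\bw),\qquad\norm{\bx_i}\le1,
\end{equation}
where $\ell_i$ is $L$-Lipschitz on $\{\inner{\bw,\bx_i}:\bw\in\Wcal\}$. An algorithm chooses $\bw_t\in\Wcal$ and then receives $f_{\sigma(t)}$, for $t=1,\ldots,T$, where $T\le m$. Put $\Delta_t=\E[F(\bw_t)-F(\bw^*)]$.

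\begin{theorem}\label{thm:linear}
For losses of the form \eqref{eq:glm}, the following hold.
\begin{enumerate}
\item[(a)] If $\norm{\bw}\le\bar B$ on $\Wcal$, and the algorithm has regret $\E\sum_{t\le T}(f_{\sigma(t)}(\bw_t)-f_{\sigma(t)}(\bw^*))\le R_T$, then
\[
\frac1T\sum_{t=1}^T\Delta_t\le\frac{R_T}{T}+\frac{8\bar BL}{\sqrt m}.
\]
\item[(b)] If $F$ is $\lambda$-strongly convex on $\Wcal$, and the subgradients of the $f_i$ have norm at most $G$ there, then projected SGD with step sizes $2/(\lambda t)$ satisfies
\[
\frac1T\sum_{t=1}^T\Delta_t\le\frac{32L^2\left(1+\log\frac{m}{m-T+1}\right)+4G^2(1+\log T)}{\lambda T}.
\]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Corollary 1]{shamir} with a smaller constant. Part (b) implies \cite[Theorem 3]{shamir}, which also assumes that the $\ell_i$ are $\mu$-smooth and that $\Wcal$ has diameter $B$, and has $L+\mu B$ in place of $L$. We bypass, and do not reprove, the intermediate bound in terms of transductive Rademacher complexity \cite[Theorem 2]{shamir}.

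The proof compares function values rather than gradients, and subtracts a quadratic before taking a supremum. This is the offset device of Liang, Rakhlin and Sridharan \cite{lrs}. For i.i.d.\ data, fast rates without smoothness for such objectives are due to Sridharan, Shalev-Shwartz and Srebro \cite{sss}. The other steps are the usual symmetrization (see \cite{tzb} for sampling without replacement) and contraction \cite{mz} arguments, which we write out.

\section{Proofs}\label{sec:proofs}

\subsection{The Curvature of the Used Points}\label{subsec:used}

Suppose $0\preceq H_i\preceq2I$ and $H\succeq\lambda I$, and fix an integer $n\le m/100$. Let $\chi_t$ be the indicator of the event
\[
\sum_{j<t}H_{\sigma(j)}\preceq\frac{m}{10}H .
\]
It is determined before step $t$, and $1=\chi_1\ge\chi_2\ge\cdots$. The conditional mean of the next Hessian is
\[
K_t:=\E_t[H_{\sigma(t)}]=\frac{1}{m-t+1}\Big(mH-\sum_{j<t}H_{\sigma(j)}\Big).
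\]
Hence, for $t\le n$,
\begin{equation}\label{eq:K}
K_t\preceq1.1H\quad\text{always},\qquad\qquad K_t\succeq0.9H\quad\text{if }\chi_t=1 .
\end{equation}
We will use the first inequality to show that $\chi_t$ is likely to remain $1$, by tracking a trace exponential as in Ahlswede and Winter \cite{aw}. The estimate needed for this is a weak consequence of the Golden--Thompson inequality. We prove it directly, by the two-eigenbasis argument familiar from Klein's inequality and from the mean value trace inequality of \cite{mackey}.

\begin{lemma}\label{lem:trace}
If $U$ is symmetric and $0\preceq P\preceq I$, then $\tr e^{U+P}\le\tr e^U+3\tr(Pe^U)$.
\end{lemma}
\begin{proof}
Every real $z$ satisfies
\begin{equation}\label{eq:scalar}
(1+z-z^2)e^z\le(1+z)^2 .
\end{equation}
Indeed, we may assume $1+z>z^2$, and then $1-x\le e^{-x}$, applied to two positive factors, gives
\[
\frac{1+z-z^2}{(1+z)^2}=\Big(1-\frac{z^2}{1+z}\Big)\Big(1-\frac{z}{1+z}\Big)\le e^{-z}.
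\]
Take orthonormal eigenbases $(U+P)\bp_j=\alpha_j\bp_j$ and $U\bq_k=\beta_k\bq_k$, and put $z_{jk}=\alpha_j-\beta_k$. Then $\inner{\bp_j,P\bq_k}=z_{jk}\inner{\bp_j,\bq_k}$, so for $l=0,1,2$, Parseval's identity yields
\[
\sum_kz_{jk}^l\inner{\bp_j,\bq_k}^2=\bp_j^\top P^l\bp_j,\qquad
\sum_jz_{jk}^l\inner{\bp_j,\bq_k}^2=\bq_k^\top P^l\bq_k .
\]
Multiplying \eqref{eq:scalar} at $z=z_{jk}$ by $e^{\beta_k}\inner{\bp_j,\bq_k}^2$ and summing over $j,k$, we obtain
\[
\tr\big((I+P-P^2)e^{U+P}\big)\le\tr\big((I+2P+P^2)e^U\big).
\]
Now use $P^2\preceq P$ on both sides.
\end{proof}

The next lemma is a bound of matrix Chernoff type; see \cite{tropp} for sharper general ones.

\begin{lemma}\label{lem:rare}
$\Pr(\chi_{n+1}=0)\le d\,e^{-\lambda m/40}$.
\end{lemma}
\begin{proof}
Let $P_i=\frac\lambda2H^{-1/2}H_iH^{-1/2}$ and $U_t=\sum_{j<t}P_{\sigma(j)}$. Then $0\preceq P_i\preceq I$, and \eqref{eq:K} gives $\E_t[P_{\sigma(t)}]\preceq0.55\lambda I$ for $t\le n$. By Lemma \ref{lem:trace}, $\E_t[\tr e^{U_{t+1}}]\le(1+2\lambda)\tr e^{U_t}$, and so
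\[
\E[\tr e^{U_{n+1}}]\le de^{2\lambda n}\le de^{\lambda m/50}.
\]
If $\chi_{n+1}=0$, then $U_{n+1}$ has an eigenvalue above $\lambda m/20$, so $\tr e^{U_{n+1}}>e^{\lambda m/20}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

Let $\Lambda=\log(64m/(\lambda\epsilon))>1$. Since $S\le\log_4(36/\epsilon)\le\Lambda$, the number of steps $n=ST$ is at most $m/100$, and Subsection \ref{subsec:used} applies. Write $\bu_t=\bw_t-\bw^*$ and $\tu_s=\tw_s-\bw^*$. Within epoch $s$,
\begin{equation}\label{eq:update}
\bu_{t+1}=\bu_t-\eta\bg_t,\qquad\bg_t=H_{\sigma(t)}(\bu_t-\tu_s)+H\tu_s ,
\end{equation}
where $\bu_{sT+1}$ refers to the value before the next epoch resets it.

\paragraph{One step.}
Suppose $\chi_t=1$, and put $a=\norm{\bu_t}_H$ and $b=\norm{\tu_s}_H$. By \eqref{eq:K}, the matrix $H^{-1/2}(K_t-H)H^{-1/2}$ has spectral norm at most $0.1$, so
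\[
\E_t\inner{\bu_t,\bg_t}=a^2+\bu_t^\top(K_t-H)(\bu_t-\tu_s)\ge a^2-0.1a(a+b)\ge0.85a^2-0.05b^2 .
\]
Since $H_i^2\preceq2H_i$ and $H^2\preceq2H$, we also have
\[
\E_t\norm{\bg_t}^2\le4(\bu_t-\tu_s)^\top K_t(\bu_t-\tu_s)+4b^2\le4.4(a+b)^2+4b^2\le13(a^2+b^2).
\]
As $\eta\le1/100$, expanding the square gives $\E_t\norm{\bu_{t+1}}^2\le\norm{\bu_t}^2-\frac32\eta a^2+\frac14\eta b^2$. Because $\chi_t$ is determined before step $t$ and $\chi_{t+1}\le\chi_t$, it follows that
\begin{equation}\label{eq:step}
\tfrac32\eta\,\E\big[\chi_t\norm{\bu_t}_H^2\big]\le\E\big[\chi_t\norm{\bu_t}^2\big]-\E\big[\chi_{t+1}\norm{\bu_{t+1}}^2\big]+\tfrac14\eta\,\E\big[\chi_t\norm{\tu_s}_H^2\big].
\end{equation}

\paragraph{One epoch.}
Let $D_s=\E\big[\chi_{(s-1)T+1}\norm{\tu_s}_H^2\big]$. Then
\[
D_{s+1}\le\frac1T\sum_{t=(s-1)T+1}^{sT}\E\big[\chi_t\norm{\bu_t}_H^2\big]
\le\frac23\Big(\frac{1}{\eta\lambda T}+\frac14\Big)D_s\le\frac14D_s .
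\]
The first inequality uses $\chi_{sT+1}\le\chi_t$, together with convexity if $\tw_{s+1}$ is the mean, or independence of the chosen index if it is a random iterate. The second is the sum of \eqref{eq:step} over the epoch, using $\chi_t\le\chi_{(s-1)T+1}$ and $\norm{\tu_s}^2\le\norm{\tu_s}_H^2/\lambda$. The third uses $\eta\lambda T\ge9$. Consequently,
\[
\E\big[\chi_{n+1}\norm{\tu_{S+1}}_H^2\big]\le4^{-S}\norm{\tu_1}_H^2 .
\]

\paragraph{The rare event.}
By \eqref{eq:update}, $\bu_{t+1}-\tu_s=(I-\eta H_{\sigma(t)})(\bu_t-\tu_s)-\eta H\tu_s$, so each step increases $\norm{\bu_t-\tu_s}$ by at most $2\eta\norm{\tu_s}$. Thus on every run $\norm{\tu_{s+1}}\le(1+2\eta(T-1))\norm{\tu_s}\le T\norm{\tu_s}$, and hence $\norm{\tu_{S+1}}_H^2\le\frac2\lambda T^{2S}\norm{\tu_1}_H^2$. Using this when $\chi_{n+1}=0$, and applying Lemma \ref{lem:rare}, we get
\begin{equation}\label{eq:general}
\E[F(\tw_{S+1})-F(\bw^*)]\le\Big(4^{-S}+\frac{2d}{\lambda}\,T^{2S}e^{-\lambda m/40}\Big)\big(F(\mathbf 0)-F(\bw^*)\big).
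\end{equation}

It remains to substitute the parameters. For the losses \eqref{eq:ls}, all iterates and $\bw^*$ lie in the span of $\bx_1,\ldots,\bx_m$. Restricting the problem to that span, we may assume $d\le m$, so that $2d/\lambda\le\epsilon e^\Lambda/32$. Moreover, $T\le m\le e^\Lambda$, $S\le\Lambda$, and $\lambda m\ge9c^2\Lambda^2\ge120\Lambda^2$. The first factor in \eqref{eq:general} is therefore at most
\[
\frac\epsilon9+\frac{\epsilon}{32}\,e^{\Lambda+2\Lambda^2-3\Lambda^2}\le\epsilon ,
\]
and the second is at most $F(\mathbf 0)\le1/2$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Put $\rho_t=\E[f_{\sigma(t)}(\bw_t)-f_{\sigma(t)}(\bw^*)]$ and $V_t=\E\norm{\bw_t-\bw^*}^2$. Both parts follow from one comparison.

\begin{lemma}\label{lem:offset}
For all $t\le T$ and $\gamma>0$, \ $\displaystyle\Delta_t\le\rho_t+\gamma V_t+\frac{L^2}{\gamma(m-t+1)}$.
\end{lemma}
\begin{proof}
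Since $\Delta_1=\rho_1$, assume $t>1$. Let $h_i(\bw)=\ell_i(\inner{\bw,\bx_i})-\ell_i(\inner{\bw^*,\bx_i})$, $\theta=(t-1)/m$, $k=\min\{t-1,m-t+1\}$, and
\[
Z(\bw)=\frac\theta k\sum_{j=1}^k\big(h_{\sigma(j)}(\bw)-h_{\sigma(m+1-j)}(\bw)\big).
\]
For fixed $\bw$, its expectation given the unordered set $J=\{\sigma(1),\ldots,\sigma(t-1)\}$ is
\[
\bar Z(\bw)=\frac1m\sum_{i=1}^mh_i(\bw)-\frac{1}{m-t+1}\sum_{i\notin J}h_i(\bw).
\]
The regularizer cancels in $\Delta_t-\rho_t$, which therefore equals $\E[\bar Z(\bw_t)]$. With independent uniform signs $\xi_j$, we obtain
\begin{align*}
\Delta_t-\rho_t-\gamma V_t&\le\E\sup_{\bw\in\Wcal}\big[Z(\bw)-\gamma\norm{\bw-\bw^*}^2\big]\\
&\le\E\sup_{\bw\in\Wcal}\Big[\frac{2\theta}{k}\sum_{j=1}^k\xi_jh_{\sigma(j)}(\bw)-\gamma\norm{\bw-\bw^*}^2\Big].
\end{align*}
The first line follows by passing to the supremum and applying Jensen's inequality given $J$. For the second, exchanging $\sigma(j)$ and $\sigma(m+1-j)$ preserves the law of $\sigma$, so the $j$th term of $Z$ may be multiplied by $\xi_j$. We then split $Z$ into two identically distributed sums, and give each half of the quadratic.

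Next, if $|h(\bw)-h(\bw')|\le|\psi(\bw)-\psi(\bw')|$ for all $\bw,\bw'$, then for any function $\phi$,
\begin{align*}
\sup(\phi+h)+\sup(\phi-h)&\le\sup_{\bw,\bw'}\big[\phi(\bw)+\phi(\bw')+|\psi(\bw)-\psi(\bw')|\big]\\
&=\sup(\phi+\psi)+\sup(\phi-\psi).
\end{align*}
Applying this to one sign at a time, we may replace each $h_i(\bw)$ by $L\inner{\bw-\bw^*,\bx_i}$. Maximizing the resulting quadratic over $\reals^d$ gives
\[
\Delta_t-\rho_t-\gamma V_t\le\frac{\theta^2L^2}{\gamma k^2}\,\E\Big\|\sum_{j=1}^k\xi_j\bx_{\sigma(j)}\Big\|^2\le\frac{\theta^2L^2}{\gamma k}.
\]
For either value of $k$, we have $\theta^2/k\le1/(m-t+1)$.
\end{proof}

For part (a), use $V_t\le4\bar B^2$ and optimize $\gamma$ to get $\Delta_t\le\rho_t+4\bar BL/\sqrt{m-t+1}$. The last term increases with $t$, so its average over $t\le T$ is at most its average over $t\le m$, which is at most $8\bar BL/\sqrt m$.

For part (b), convexity of $f_{\sigma(t)}$ and nonexpansiveness of the projection give $V_{t+1}\le V_t-2\eta_t\rho_t+\eta_t^2G^2$, where $\eta_t=2/(\lambda t)$. Rearranging and summing,
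\[
\sum_{t\le T}\rho_t\le\frac\lambda4\sum_{t\le T}V_t+\frac{G^2}{\lambda}\sum_{t\le T}\frac1t .
\]
Apply Lemma \ref{lem:offset} with $\gamma=\lambda/8$. Strong convexity gives $\lambda V_t\le2\Delta_t$, so
\[
\sum_{t\le T}\Delta_t\le\frac34\sum_{t\le T}\Delta_t+\frac{G^2}{\lambda}\sum_{t\le T}\frac1t+\frac{8L^2}{\lambda}\sum_{t\le T}\frac{1}{m-t+1}.
\]
The last two sums are at most $1+\log T$ and $1+\log\frac{m}{m-T+1}$ respectively, which proves the claim. \qed

\section{Summary and Open Questions}\label{sec:summary}

On least squares, the standard analysis of SVRG remains valid without replacement for as long as the unused data retain nine tenths of the curvature in every direction. An elementary potential argument shows that, with overwhelming probability, they do so throughout the run.

Two questions remain. First, the algorithm samples only $ST$ points, and we do not know whether $m\ge CST$, for a universal constant $C$, is enough. Our bound \eqref{eq:general} loses a logarithmic factor on the rare event. Second, our proof uses that the Hessians are constant, as does the original. It does not settle the conjecture of \cite{shamir} that a similar guarantee holds for general smooth losses with a strongly convex average.

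\end{document}
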